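# Monge in the dark: Exact Exponents for Adversaries That Do Not Know the Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cranko et al. (2019) proposed to compute adversarial data once, by compressing the optimal transport plan between class marginals, and to reuse it against any Lipschitz learner with any proper loss. We ask how much such an adversary loses to one that knows the learner. Against unrestricted classifiers it is known that nothing is lost. Against Lipschitz classifiers we show that the loss is polynomial, and we determine the exponents.

Suppose an informed adversary can hold the learner's advantage over a constant prediction to $\epsilon$. With slightly more budget, one adversary achieves $O(\epsilon^{1/2})$ for all canonical proper losses and all moduli of continuity at once. For Monge efficiency with an unknown transport cost, and for the hinge loss with an unknown Lipschitz constant, the exponent is $(\sqrt5-1)/2$. For the log, square and Matsushita losses with an unknown Lipschitz constant, it is $1/\sqrt2$. The upper bounds are dimension-free. All three exponents are optimal, even on the real line and even if the budget is multiplied by an arbitrary constant.

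## 1 Introduction

In adversarial training (Madry et al., 2018), a learner with loss $\ell$ and set of classifiers $\mathcal H$ faces the problem

$$\inf_{h\in\mathcal H}\ \mathbb E\Big[\max_{x':\,d(X,x')\le r}\ell(Y,h(x'))\Big].\tag{1}$$

Cranko et al. (2019) call $\mathcal H$ *$\epsilon$-defeated* when (1) is at least $(1-\epsilon)\ell^\circ$, where $\ell^\circ$ is the loss of the blunt, constant predictor. They show that a Lipschitz learner is defeated by any *Monge efficient* adversary, meaning one that leaves a small transport cost between the class marginals. This criterion says little about the learner, so they suggest perturbing the data once and using it against many learners.

Their conditions are sufficient ones. They do not compare the resulting adversary with the best adversary for a given learner, and they assume that the transport cost is known. Yet the cost encodes a Lipschitz constant or a kernel bandwidth, which a learner typically tunes after receiving the data. We therefore ask for the largest $\beta$ such that one fixed adversary $a$, with budget a constant multiple of $r$, satisfies

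$$\boxed{\ \text{for every learner and every }\epsilon:\quad \epsilon\text{-defeated in (1)}\ \Longrightarrow\ O(\epsilon^{\beta})\text{-defeated by }a.\ }\tag{2}$$

**The first result** (Section 4) lets the learner choose both its loss and its modulus of continuity. The answer is $\beta=1/2$, and the lower bound needs only two losses and 1-Lipschitz classifiers on $\mathbb R$.

> Disregarding the loss costs exactly a square root.

**The second result** (Section 5) concerns Monge efficiency when the cost is an unknown bounded concave function of the distance. If the budget is measured in $L^p$, the exponent is the positive root of $(1-1/p)\alpha^2+\alpha=1$. The budget in (1) is the case $p=\infty$.

> Disregarding the cost turns Monge efficiency $\delta$ into $\delta^{0.618\ldots}$.

**The third result** (Section 6) fixes a smooth loss and hides only the Lipschitz constant. The adversary attacks one particular constant, and then redirects a small fraction of the examples.

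> For the log, square and Matsushita losses, the exponent is $1/\sqrt2$.

All lower bounds come from one family of one-dimensional distributions (Section 7). Proofs are in the Appendix.

## 2 Related work

When $\mathcal H$ contains all measurable functions, the adversarial 0/1 risk is given by an optimal transport problem (Bhagoji et al., 2019; Pydi and Jog, 2020). In that setting one attack is optimal for all losses. This is an instance of the least favourable pairs of Huber and Strassen (1973), and it appears for adversarial surrogate risks in Frank and Niles-Weed (2024). These are the closest results to ours. We show that this universality fails for Lipschitz classifiers, and we determine what replaces it.

For restricted classifiers, Bose et al. (2020) and Meunier et al. (2021) study attacks that are optimal against a whole class. The class and the loss are known to their adversary. Cranko et al. (2019) remove much of this knowledge from a sufficient condition for defeat. We know of no earlier bound, upper or lower, of the form (2) for Lipschitz learners.

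Matchings that do not depend on a concave cost are studied by Caracciolo et al. (2020) and Ottolini and Steinerberger (2023). There the marginals are fixed, whereas our adversary chooses them under a budget. Our lower bounds build on the competition between one long trip and many short ones that is familiar from concave transport (Gangbo and McCann, 1996). Our upper bounds use the infimal convolution of McShane (1934).

## 3 Definitions and notations

▷ *Adversaries.* Let $(\mathcal X,d)$ be a metric space whose closed balls $B(x,r)$ are compact, such as a closed subset of a finite-dimensional normed space. The label $Y$ is uniform on $\{-1,1\}$. The observation $X$ has law $P$ given $Y=1$ and law $N$ given $Y=-1$.

An adversary $a$ is a Markov kernel that produces $X^a$ from $(X,Y)$. It may randomise and, like the maximum in (1), it sees the label. We write $P^a,N^a$ for the resulting class marginals, $\sigma^a=P^a-N^a$ and $\langle f,\sigma\rangle=\int f\,\mathrm d\sigma$.

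For $p\in[1,\infty]$, let $\mathcal A_{p,r}$ be the set of adversaries for which $d(X,X^a)$ has $L^p$ norm at most $r$ on each class, and let $\mathcal A_r=\mathcal A_{\infty,r}$. The corresponding pairs $(P^a,N^a)$ form a convex, weakly compact set.

The informed adversary has budget $r>0$. Ours has a relative slack $\kappa>0$, and we put

$$s=\kappa r,\qquad R=r+s .$$

▷ *Moduli and Monge efficiency.* A *modulus* is a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$. Examples are $\omega_t(x)=\min\{x/t,1\}$ and the feature-space distances of the Gaussian and Laplace kernels. Let $\mathcal H_\omega$ be the set of $h$ with $|h(x)-h(x')|\le\omega(d(x,x'))$ for all $x,x'$. Let $\mathrm{Lip}_K$ be the set of $K$-Lipschitz functions.

For bounded $\omega$, put

$$C_\omega(a)=\min_{\mu\in\Pi(P^a,N^a)}\int\omega(d(x,x'))\,\mathrm d\mu=\sup_{f\in\mathcal H_\omega}\langle f,\sigma^a\rangle .$$

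Here $\Pi$ denotes the set of couplings, and the second equality is Kantorovich–Rubinstein duality (Villani, 2009). A set of adversaries is *$\delta$-Monge efficient* for $\omega$ if it contains some $a$ with $C_\omega(a)\le\delta$.

▷ *Canonical proper losses.* Let $\underline L:[0,1]\to[0,\infty)$ be a continuous concave conditional Bayes risk with $\ell^\circ=\underline L(1/2)>0$. Its canonical proper loss is

$$\ell(y,v)=\Psi(v)-\tfrac{1+y}{2}\,v,\qquad \Psi(v)=\max_{z\in[0,1]}\{zv+\underline L(z)\}.$$

From now on, *loss* means a loss of this form. It is nonnegative and convex in $v$. It is nonincreasing for $y=1$ and nondecreasing for $y=-1$. A best constant prediction $h^\circ$ has expected loss $\ell^\circ$.

We call $\ell$ *regular* if $\underline L$ is $C^2$ near $1/2$ and $\underline L''(1/2)<0$. The log, square and Matsushita losses are regular.

▷ *Defeat.* Following Cranko et al., $\mathcal A_r$ *$\epsilon$-defeats* $\mathcal H$ on $\ell$ if (1) is at least $(1-\epsilon)\ell^\circ$. A single adversary $a$ *$\epsilon$-defeats* $\mathcal H$ on $\ell$ if

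$$\inf_{h\in\mathcal H}\mathbb E\,\ell(Y,h(X^a))\ge(1-\epsilon)\ell^\circ .$$

In this second definition the learner moves last, with full knowledge of $a$.

## 4 Main result: the price of an unknown loss

**Theorem 1.**

*(i) For all $P,N,r,\kappa$ there is $a\in\mathcal A_R$ with the following property. For every loss $\ell$, modulus $\omega$ and $\epsilon\ge0$, if $\mathcal A_r$ $\epsilon$-defeats $\mathcal H_\omega$ on $\ell$, then $a$ $\epsilon'$-defeats $\mathcal H_\omega$ on $\ell$, where*

$$\epsilon'=2\sqrt{(3+4/\kappa)\,\epsilon}.$$

*(ii) For all $\kappa,\epsilon>0$ there are finitely supported $P,N$ on $\mathbb R$ and two smooth, symmetric, strictly proper losses such that $\mathcal A_1$ $\epsilon$-defeats $\mathrm{Lip}_1$ on each of them, while no $a\in\mathcal A_{1+\kappa}$ $\epsilon''$-defeats $\mathrm{Lip}_1$ on both, where*

$$\epsilon''=\tfrac1{30}\min\{1,\sqrt{\epsilon/\kappa}\}.$$

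(Proof in Appendix C.) For $\kappa\le1$, the optimal guarantee is thus of order $\min\{1,\sqrt{\epsilon/\kappa}\}$.

▷ *Slack is necessary.* Take $\kappa=\epsilon$ in (ii). Each of the two learners can be $\epsilon$-defeated, with $\epsilon$ arbitrarily small. Yet every fixed adversary with the same budget leaves one of them an advantage of $1/30$.

▷ *The adversary.* In (i) we use the least favourable adversary for unrestricted classifiers. If $\omega$ is large at scale $s$, defeating $\mathcal H_\omega$ is nearly as hard as defeating all classifiers. If it is small, all adversaries have nearly the same effect on $\mathcal H_\omega$. The square root arises where these two estimates meet.

## 5 Monge efficiency for an unknown cost

Let $\alpha=\alpha_p\in(0,1]$ solve

$$(1-1/p)\,\alpha^2+\alpha=1 .\tag{3}$$

Thus $\alpha_1=1$, $\alpha_2=\sqrt3-1$ and $\alpha_\infty=(\sqrt5-1)/2$.

**Theorem 2.**

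*(i) For all $p\in[1,\infty]$ and all $P,N,r,\kappa$ there is $a\in\mathcal A_{p,R}$ with the following property. For every modulus $\omega\le1$, if $\mathcal A_{p,r}$ is $\delta$-Monge efficient for $\omega$, then*

$$C_\omega(a)\le4\delta+5\,\delta^{\alpha}\kappa^{-\alpha^2}.$$

*(ii) Let $p>1$ and $\kappa>0$. Put $\bar\kappa=\kappa$ if $p=\infty$ and $\bar\kappa=1+\kappa$ otherwise. There are arbitrarily small $\delta_1,\delta_2>0$, finitely supported $P,N$ on $\mathbb R$, and $t_1,t_2>0$ such that $\mathcal A_{p,1}$ is $\delta_i$-Monge efficient for $\omega_{t_i}$ for $i=1,2$, while every $a\in\mathcal A_{p,1+\kappa}$ satisfies, for some $i$,*

$$C_{\omega_{t_i}}(a)\ge\tfrac1{60}\,\delta_i^{\alpha}\,\bar\kappa^{-\alpha^2}.$$

(Proof in Appendix D.) Hence the cost can be ignored at the price of a constant factor if and only if $p=1$. The normalised Gaussian kernel distance $\sqrt{1-e^{-d^2/t^2}}$ is within a constant factor of $\omega_t(d)$. So the exponent remains optimal when only the bandwidth of a Gaussian kernel is unknown.

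▷ *The adversary.* Put

$$\chi(v)=v^{\alpha}\kappa^{-\alpha^2},\qquad b(v)=s\,\chi(v)^{1-1/p}.$$

Call $v>0$ *feasible* if some adversary of $\mathcal A_{p,r}$ has marginals admitting a coupling $\mu_0+\mu_1$, where $\mu_0,\mu_1\ge0$, the total length $\int d\,\mathrm d\mu_0$ is at most $b(v)$, and $\mu_1$ has mass at most $v$.

Our adversary first realises the least feasible $v$. It then spends its slack merging the short pairs of $\mu_0$. Equation (3) is exactly what gives the identity

$$b(\chi(\delta))=r\delta/\chi(\delta),\tag{4}$$

which makes the cases of the proof fit together.

▷ *The hinge loss.* The loss of $\underline L(z)=\min\{z,1-z\}$ equals half the hinge loss on $[-1,1]$. For this loss, Monge efficiency and defeat coincide.

**Corollary 3.** *Fix $\kappa$ and this loss. For all $P,N,r$ there is $a\in\mathcal A_R$ that $O(\epsilon^{(\sqrt5-1)/2})$-defeats every $\mathrm{Lip}_K$ that $\mathcal A_r$ $\epsilon$-defeats. No larger exponent is possible, even on $\mathbb R$.*

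(Proof in Appendix D.)

## 6 From the hinge to regular losses

The two losses in Theorem 1(ii) depend on $\epsilon$. A learner is more likely to keep the log loss and tune its Lipschitz constant. Equivalently, it tunes the temperature of a 1-Lipschitz model, a choice known to matter in practice (Béthune et al., 2022). This setting has its own exponent.

**Theorem 4.**

*(i) For all $P,N,r,\kappa$ there is $a\in\mathcal A_R$ with the following property. For every regular loss $\ell$, every $K>0$ and every $\epsilon\ge0$, if $\mathcal A_r$ $\epsilon$-defeats $\mathrm{Lip}_K$ on $\ell$, then $a$ $C\epsilon^{1/\sqrt2}$-defeats it. The constant $C$ depends only on $\ell$ and $\kappa$.*

*(ii) Fix a regular loss, constants $\kappa,C>0$, and $\beta'>1/\sqrt2$. There are finitely supported $P,N$ on $\mathbb R$ such that, for every $a\in\mathcal A_{1+\kappa}$, there are $K$ and $\epsilon$ for which $\mathrm{Lip}_K$ is $\epsilon$-defeated by $\mathcal A_1$ but not $C\epsilon^{\beta'}$-defeated by $a$.*

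(Proof in Appendix E.)

▷ *Sparse repair.* Our adversary starts from the informed attack on one well-chosen constant $K_1$. This attack may leave local imbalances between the classes that a rougher classifier can exploit. We remove them by sending some examples to where the least favourable adversary would send them, and we charge a fixed price for each redirected example.

Lemma 10 shows that, at equilibrium, few examples are redirected, so classifiers smoother than $K_1$ barely notice. It also shows that the repair works against all rougher classifiers at once.

## 7 The toy domain behind the lower bounds

Fix integers $m,n\ge1$ and a real $\zeta>0$, and let $T=2n+3\zeta$. The *comb* consists of the points $x_0<\dots<x_M$ of

$$\{jT+2i:\ 0\le j\le m,\ 0\le i<n\}.$$

These form $m+1$ teeth of $n$ points each, separated by gaps of length $2+3\zeta$. Put $\eta=1/(2M)$ and $u=m\eta$, so that $1/(4n)\le u\le1/(2n)$. Writing $[x]$ for a unit mass at $x$, let

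$$P=\tfrac14([x_0]+[x_M])+\eta\sum_{i<M}[x_i],\qquad N=\tfrac14([x_0]+[x_M])+\eta\sum_{i>0}[x_i].$$

▷ *Two informed adversaries.* Both belong to $\mathcal A_1$.

The *idle* adversary does nothing, and leaves $\sigma=\eta([x_0]-[x_M])$. This is a small mass carried over a long distance.

The *shift* adversary keeps the masses $1/4$ in place. It moves all other positives by $+1$ and all other negatives by $-1$. Pairing $x_i+1$ with $x_{i+1}-1$ gives a coupling of total length $3\zeta u$. This is a larger mass carried over a short distance. In particular,

$$C_{\omega_\zeta}(\text{idle})\le\eta,\qquad C_{\omega_{mT}}(\text{shift})\le\frac{3\zeta u}{mT}\le6\zeta u\eta .\tag{5}$$

▷ *A conserved quantity.* Let $z_j=jT-1-\zeta$. For $\zeta\le L\le T$, let $S_L$ be the continuous staircase that starts at $0$, rises linearly by $1$ on each interval $[z_j-L,z_j]$ for $1\le j\le m$, and is constant elsewhere. Then $S_T/m\in\mathcal H_{\omega_{mT}}$. For $L\le L'$, the function $S_{L'}-S_L$ takes values in $[0,1]$, is $1/L$-Lipschitz, and vanishes outside $\bigcup_j[z_j-L',z_j]$.

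**Lemma 5.** *Let $a\in\mathcal A_{p,R}$. If $p=\infty$, assume $R\le1+\zeta$ and put $u'=u$. Otherwise put $u'=u-2(R/\zeta)^p$. Then*

$$u'\le-\langle S_\zeta,\sigma^a\rangle\le C_{\omega_\zeta}(a)+m\,C_{\omega_{mT}}(a).$$

(Proof in Appendix B.) For suitable parameters, the lemma prevents any one adversary from approaching both bounds in (5).

## 8 Conclusion

Adversarial data computed once can be reused against all Lipschitz learners, as Cranko et al. envisaged, provided the adversary has some slack in its budget. Under the budget of (1), reuse has a polynomial price. Its exponent is $1/2$, $(\sqrt5-1)/2$ or $1/\sqrt2$, according to what the learner is free to choose.

Our results concern two balanced classes and adversaries that see the label. Theorem 4 treats Lipschitz constants rather than general moduli, and its lower bound matches only up to logarithmic factors. We leave these extensions open, together with the case of RKHS balls.

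# Appendix

## A Two preliminary lemmas

Define the gain and the advantage by

$$\Gamma(y,v)=\frac{\ell(y,h^\circ)-\ell(y,h^\circ+v)}{\ell^\circ},\qquad \mathrm{adv}(h,a)=\mathbb E\,\Gamma(Y,h(X^a)),$$

and put $\mathrm{adv}_r(h)=\mathbb E\min_{x'\in B(X,r)}\Gamma(Y,h(x'))$. The class $\mathcal H_\omega$ is invariant under adding constants. So $\mathcal A_r$ $\epsilon$-defeats it if and only if $\mathrm{adv}_r\le\epsilon$ on $\mathcal H_\omega$. Likewise, $a$ does so if and only if $\mathrm{adv}(\cdot,a)\le\epsilon$ on $\mathcal H_\omega$.

We use the following minimax theorem (Fan, 1953). If $U$ is compact and convex, $V$ is convex, and $J:U\times V\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_U\sup_VJ=\sup_V\min_UJ$.

For continuous $f$, let $a[f]\in\mathcal A_R$ send a positive $x$ to a minimiser of $f$ on $B(x,R)$, and a negative $x$ to a maximiser. Borel selections exist because balls are compact.

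**Lemma 6.** *Let $s\ge0$ and $R=r+s$. Suppose $\mathcal A_r$ $\epsilon$-defeats $\mathcal H_\omega$ on $\ell$. Then some $a\in\mathcal A_R$ satisfies $\mathrm{adv}(h,a)\le\epsilon$ for every bounded $h\in\mathcal H_\omega$, and for every Borel $h$ with values in an interval of length $\omega(s)$.*

*Proof.* Let $\mathcal G$ be the convex set of bounded continuous $h$ with $|h(x)-h(z)|\le\omega(\max\{s,d(x,z)\})$. For $h\in\mathcal G$, put

$$\tilde h(x)=\inf_z\{h(z)+\omega(d(x,z))\}.$$

Then $\tilde h\in\mathcal H_\omega$. A point $z$ with $d(x,z)>s$ contributes at least $h(x)$ to the infimum, so $\min_{B(x,s)}h\le\tilde h(x)\le h(x)$. By monotonicity of $\Gamma$,

$$\mathrm{adv}(h,a[h])\le\mathrm{adv}_r(\tilde h)\le\epsilon .$$

The minimax theorem gives one $a\in\mathcal A_R$ with $\mathrm{adv}(\cdot,a)\le\epsilon$ on $\mathcal G$. The claim for Borel $h$ follows by approximating it in $L^1(P^a+N^a)$ by continuous functions with values in the same interval. ∎

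The next lemma is the least favourable pair of Huber and Strassen (1973) in our setting. We include a proof for completeness.

**Lemma 7.** *There is $a^\dagger\in\mathcal A_R$ that minimises $\sup_{h:\mathcal X\to I}\mathrm{adv}(h,a)$ over $a\in\mathcal A_R$, for every loss and every compact interval $I$. The supremum is over Borel functions.*

*Proof.* For $c\in[0,1]$, let $D_c(a)$ be the supremum of $\langle f,(1-c)P^a-cN^a\rangle$ over continuous, or equivalently Borel, $f:\mathcal X\to[0,1]$. Given $c_1<\dots<c_k$, the minimax theorem gives

$$\min_a\sum_iD_{c_i}(a)=\sup_{f_1,\dots,f_k}\min_a\sum_i\langle f_i,(1-c_i)P^a-c_iN^a\rangle .$$

Let $F=\sum_if_i$, and replace $f_i$ by $\min\{1,(F-i+1)_+\}$. This preserves $\sum_if_i$ and does not increase $\sum_ic_if_i$, so it does not decrease the objective. After the replacement, $a[F]$ minimises every term at once. Hence $\min_a\sum_iD_{c_i}\le\sum_i\min_aD_{c_i}$, and the $D_{c_i}$ have a common minimiser.

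Each $D_c$ is lower semicontinuous, so its set of minimisers is compact. By the finite intersection property, some $a^\dagger$ minimises all the $D_c$.

Let $I=[v_0,v_1]$, and let $c(v)\in[0,1]$ be the right derivative of $\Psi$ at $h^\circ+v$. Then

$$\mathrm{adv}(h,a)=\mathbb E\,\Gamma(Y,v_0)+\frac1{2\ell^\circ}\int_I\big[(1-c(v))P^a(h>v)-c(v)N^a(h>v)\big]\mathrm dv .$$

The bracket is at most $D_{c(v)}(a)$. Since $c$ is nondecreasing, the likelihood ratio sets attaining these bounds are nested. So one $h$ attains them for almost every $v$, and the supremum is minimised by $a^\dagger$. ∎

## B Proof of Lemma 5

Every point of the comb is at distance at least $1+\zeta$ from every ramp of $S_\zeta$, and the ramps have period $T\ge1+\zeta$. A move from a comb point $x$ to $x'$ that enters $j\ge1$ ramps therefore has length greater than $j(1+\zeta)$.

Thus $S_\zeta(x')=S_\zeta(x)$ if $|x-x'|\le1+\zeta$. For finite $p$ we always have $|S_\zeta(x')-S_\zeta(x)|\le(|x-x'|/\zeta)^p$. Since $\langle S_\zeta,N-P\rangle=m\eta=u$, the first inequality follows.

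For the second, write $-S_\zeta=(S_T-S_\zeta)-S_T$, and use $S_T-S_\zeta\in\mathcal H_{\omega_\zeta}$ and $-S_T/m\in\mathcal H_{\omega_{mT}}$. ∎

## C Proof of Theorem 1

**(i)** Take $a=a^\dagger$. We have $\Gamma(y,v)=\Gamma(y,\max\{v,0\})+\Gamma(y,\min\{v,0\})$, and the two terms are treated alike after exchanging the classes. It therefore suffices to show that

$$A:=\mathrm{adv}(h,a^\dagger)\le\sqrt{(3+4/\kappa)\epsilon}$$

for every nonnegative $h\in\mathcal H_\omega$. We may assume $A>0$.

On $[0,\infty)$, put $g=\Gamma(1,\cdot)/2$ and $k=-\Gamma(-1,\cdot)/2$. Both are nondecreasing and vanish at $0$. The function $k$ is convex. The function $g$ is concave, and it is at most $1$ because $\ell\ge0$ and $\ell(1,h^\circ)\le2\ell^\circ$. We have

$$A=\langle g(h),P^a\rangle-\langle k(h),N^a\rangle\le1 .$$

Let $\theta=g(\omega(s))$.

*First estimate.* Let $h_1(x)$ be the least $v\ge0$ with $g(v)=\theta g(h(x))$. Then $h_1\le\omega(s)$. Concavity of $g$ gives $h_1\le\theta h$, so $k(h_1)\le\theta k(h)$. Lemmas 6 and 7, with $I=[0,\omega(s)]$, yield

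$$\theta A\le\mathrm{adv}(h_1,a^\dagger)\le\epsilon .\tag{6}$$

*Second estimate.* Let $\Delta=\omega(R+r)$ and $h_2=(h-\Delta)_+\in\mathcal H_\omega$. For every $x'\in B(X,r)$,

$$(h(X^a)-2\Delta)_+\le h_2(x')\le h(X^a).$$

Since $g$ is subadditive, $\mathrm{adv}_r(h_2)\ge A-g(2\Delta)$. Concavity of $g$ and $\omega$ gives $g(2\Delta)\le2\theta(R+r)/s$. Hence

$$A\le\epsilon+(2+4/\kappa)\theta .\tag{7}$$

Multiplying (7) by $A\le1$ and using (6) gives $A^2\le(3+4/\kappa)\epsilon$.

**(ii)** For $t>0$ and $\theta\in[0,1)$, let $\ell_{t,\theta}$ be the loss of $\underline L(z)=\frac t2\min\{z,1-z,\frac{1-\theta}2\}$. Then $\ell^\circ=t(1-\theta)/4$, we may take $h^\circ=0$, and

$$\ell_{t,\theta}(y,v)=-\frac{yv}2+\max\Big\{\frac{|v|}2,\ \ell^\circ+\frac{\theta|v|}2\Big\}.$$

It follows that

$$\mathrm{adv}(h,a)\le\frac{\langle h,\sigma^a\rangle-\theta\langle|h|,P^a+N^a\rangle}{t(1-\theta)},\quad\text{with equality if }|h|\le t/2 .\tag{8}$$

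Taking $h=0$, or $h=tf$ with $f\in\mathcal H_{\omega_t}$ centred so that $|f|\le1/2$, shows that

$$\sup_{h\in\mathrm{Lip}_1}\mathrm{adv}(h,a)\ge C_{\omega_t}(a)-\theta .\tag{9}$$

Use the comb with $m=4$ and $\zeta=\kappa$, and the two losses $\ell_{\zeta,2\eta}$ and $\ell_{4T,0}$. Since $|P-N|\le2\eta(P+N)$, inequality (8) shows that the idle adversary $0$-defeats $\mathrm{Lip}_1$ on the first loss. By (8) and (5), the shift adversary $24\kappa\eta^2$-defeats it on the second.

Now let $a\in\mathcal A_{1+\kappa}$, and let $\epsilon_1,\epsilon_2$ be the best advantages of $\mathrm{Lip}_1$ against $a$ on the two losses. Lemma 5 and (9) give $4\eta\le\epsilon_1+2\eta+4\epsilon_2$. Hence $\max\{\epsilon_1,\epsilon_2\}\ge2\eta/5$.

Here $\eta=1/(10n-2)$. Choose the least $n$ with $24\kappa\eta^2<\epsilon$. Then either $\eta=1/8$ or $\eta\ge\frac49\sqrt{\epsilon/(24\kappa)}$. In both cases $2\eta/5>\epsilon''$.

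Finally, replace each $\underline L$ by a Bernstein polynomial of high degree, plus a small multiple of $z(1-z)$. The result is smooth, symmetric and strictly concave. A uniformly small change in $\underline L$ causes a uniformly small change in $\Psi$, so both strict inequalities persist. ∎

## D Proof of Theorem 2 and Corollary 3

**(i)** *Construction.* Let $v$ be feasible, with coupling $\mu_0+\mu_1$, and put $\tau=s\chi(v)^{-1/p}$. For each pair of $\mu_0$ of length at most $\tau$, move the positive onto the negative.

This move has $L^p$ norm at most $s$. For $p=\infty$ we have $\tau=s$, and for finite $p$ the $p$-th power of the norm is at most $\tau^{p-1}b(v)=s^p$. The unmerged part $\mu_0'$ of $\mu_0$ has mass at most $b(v)/\tau=\chi(v)$. We obtain $a\in\mathcal A_{p,R}$ whose marginals are coupled by $\mu_0'+\mu_1$ plus a measure on the diagonal.

The value $v=1$ is feasible. If arbitrarily small values are feasible, a weak limit of these adversaries has $P^a=N^a$, and we are done. Otherwise a least feasible $v>0$ exists, by weak compactness and lower semicontinuity of total length. Fix this $v$ and its adversary $a$. Neither depends on a cost.

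*Analysis.* Let $\omega\le1$ and let $a'\in\mathcal A_{p,r}$ satisfy $C_\omega(a')\le\delta$. We may assume $\delta>0$. If $v\le\delta$, then $C_\omega(a)\le v+\chi(v)\le\delta+\chi(\delta)$. So assume $v>\delta$, which implies

$$\delta\chi(v)/v\le\chi(\delta).\tag{10}$$

Put $t=b(v)/v$ and $w=\omega(t)>0$. By concavity and monotonicity,

$$w\min\{x/t,1\}\le\omega(x)\le w+wx/t .\tag{11}$$

Split an optimal coupling for $a'$ at length $t$, and put $v'=\delta/w$. By (11), the long pairs have mass at most $v'$, and the short pairs have total length at most $v't$. If $v'<v$, then $v't=v'b(v)/v\le b(v')$, since $b(v)/v$ is nonincreasing. Then $v'$ would be feasible, which is a contradiction. Hence

$$w\le\delta/v,\qquad w/t\le\delta/b(v).\tag{12}$$

*Case $v\le\chi(\delta)$.* Use $\omega\le1$ on $\mu_1$ and (11) on $\mu_0'$. By (10) and (12),

$$C_\omega(a)\le v+w\chi(v)+wb(v)/t\le\delta+2\chi(\delta).$$

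*Case $v>\chi(\delta)$.* By (4), $b(v)\ge r\delta/\chi(\delta)$. Given $f\in\mathcal H_\omega$, put

$$f_0(x)=\inf_z\{f(z)+(w/t)\,d(x,z)\}.$$

This function is $w/t$-Lipschitz, and $0\le f-f_0\le w$ by (11). It also lies in $\mathcal H_{2\omega}$. Indeed, over a distance $x\le t$ it varies by at most $wx/t\le\omega(x)$, and over a distance $x\ge t$ by at most $\omega(x)+w\le2\omega(x)$.

Passing from $a'$ to $a$ moves the two classes by a total mean distance of at most $4r+b(v)$. Therefore

$$\begin{aligned}\langle f,\sigma^a\rangle&=\langle f-f_0,\sigma^a\rangle+\langle f_0,\sigma^a-\sigma^{a'}\rangle+\langle f_0,\sigma^{a'}\rangle\\&\le w\,(v+\chi(v))+(w/t)(4r+b(v))+2\delta\\&\le(\delta+\chi(\delta))+(4\chi(\delta)+\delta)+2\delta .\end{aligned}$$

Taking the supremum over $f$ proves (i).

**(ii)** Use the comb with $n\to\infty$ and

$$m=\lceil(2n)^{1/\alpha-1}\bar\kappa^{-\alpha}\rceil,\qquad\zeta=\bar\kappa\,(4/u)^{1/p}.$$

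Since $\alpha<1$, we have $m\to\infty$. So $u\sim1/(2n)$, and the choice of $m$ gives $\eta^\alpha\bar\kappa^{-\alpha^2}\sim u$.

Let $t_1=\zeta$ and $t_2=mT$. By (5) we may take $\delta_1=\eta$ and $\delta_2=24\bar\kappa u^{1-1/p}\eta$. Both tend to $0$. Using (3),

$$\delta_1^\alpha\bar\kappa^{-\alpha^2}\sim u,\qquad m\,\delta_2^\alpha\bar\kappa^{-\alpha^2}\sim24^\alpha m\eta\le24u .$$

For every $a\in\mathcal A_{p,1+\kappa}$, Lemma 5 gives $C_{\omega_{t_1}}(a)+mC_{\omega_{t_2}}(a)\ge u/2$. If both claimed lower bounds failed, the left side would be at most $(25/60+o(1))u$. This is impossible for large $n$. ∎

**Corollary 3.** The loss is $\ell_{2,0}$, and clipping predictions to $[-1,1]$ never increases it. By (8), the best advantage of $\mathrm{Lip}_K$ against $a$ equals $C_{\omega_{2/K}}(a)$. By Lemma 6 with $s=0$, the set $\mathcal A_r$ $\epsilon$-defeats $\mathrm{Lip}_K$ if and only if it is $\epsilon$-Monge efficient for $\omega_{2/K}$. Apply Theorem 2 with $p=\infty$. ∎

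## E Proof of Theorem 4

Rescale the metric so that $r=1$. Put $\beta=1/\sqrt2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$.

### E.1 Reduction to the square loss

Let $q(v)=v-v^2$.

**Lemma 8.** *For every regular loss there are constants $C_1,C_2>0$ and 1-Lipschitz maps $\iota_1,\iota_2:\mathbb R\to\mathbb R$ such that, for all $y$ and $v$,*

$$q(yv)\le C_1\Gamma(y,\iota_1(v)),\qquad\Gamma(y,v)\le C_2\,q(y\iota_2(v)).$$

*Proof.* We have $\ell^\circ\Gamma(y,v)=yv/2-\phi(v)$, where $\phi(v)=\Psi(h^\circ+v)-\Psi(h^\circ)-v/2$. The function $\phi$ is convex and $1/2$-Lipschitz. By regularity, $\phi(0)=\phi'(0)=0<\phi''(0)<\infty$. So $\phi(v)\le c'v^2$ for some $c'\ge1$, and $\iota_1(v)=v/(2c')$ gives the first inequality.

Let $g(v)=|v|/2-\phi(v)$. It is nonnegative and $1/2$-Lipschitz, and it is bounded because $\ell\ge0$. Hence some $c\in(0,1]$ satisfies $cg\le1$ and $cg^2\le\phi$ everywhere.

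Put $w=\operatorname{sign}(v)(g+cg^2)$. This is $3/2$-Lipschitz in $v$, and $w^2\le4g^2$. The quantity $yw-cw^2/4$ is at least $g$ when $y=\operatorname{sign}v$, and at least $-g-2\phi$ otherwise. In both cases it is at least $yv/2-\phi$. It also equals $(4/c)\,q(ycw/4)$, so we take $\iota_2=cw/4$. ∎

Define

$$\begin{aligned}\epsilon(K)&=\sup_{h\in\mathrm{Lip}_K}\mathbb E\min_{x'\in B(X,1)}q(Yh(x')),\\ Q_K(a)&=\sup_{h\in\mathrm{Lip}_K}\mathbb E\,q(Yh(X^a)),\\ H_\lambda(a)&=\sup_{h\text{ Borel},\ |h|\le\lambda}\mathbb E\,q(Yh(X^a)).\end{aligned}$$

By Lemma 8, the best advantages of $\mathrm{Lip}_K$ against $\mathcal A_1$ and against $a$, on a regular loss $\ell$, equal $\epsilon(K)$ and $Q_K(a)$ up to factors depending only on $\ell$. It suffices to prove the theorem for these two quantities.

Clipping $h$ to $[-\frac12,\frac12]$ never decreases $q(yh)$. On this interval $q$ is increasing and 2-Lipschitz, and $4q(yv)$ is the gain of the loss with $\underline L(z)=z(1-z)/2$. Clipping also improves that loss. So Lemmas 6 and 7 apply to $q$.

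The functions $K\mapsto\epsilon(K)$ and $\lambda\mapsto H_\lambda(a)$ are concave, nondecreasing, zero at $0$ and at most $1/4$. For each $K>0$, Lemma 6 gives $a_K\in\mathcal A_R$ with $Q_K(a_K)\le\epsilon(K)$ and $H_{\kappa K/2}(a_K)\le\epsilon(K)$. By Lemma 7 and concavity,

$$H_\lambda(a^\dagger)\le H_\lambda(a_K)\le\Big(1+\frac{2\lambda}{\kappa K}\Big)\epsilon(K)\qquad\text{for all }\lambda>0 .\tag{13}$$

### E.2 Localisation and sparse repair

The first lemma shows that, up to constants, the choice of adversary matters only for predictions of size $O(\sqrt K)$.

**Lemma 9.** *For all $a\in\mathcal A_R$ and $K>0$, we have $Q_K(a)\le3\epsilon(K)+3H_\lambda(a)$, where $\lambda=\sqrt{12(R+1)K}$.*

*Proof.* Let $\Delta=(R+1)K=\lambda^2/12$. If $\lambda\ge1/2$, then $Q_K\le H_\lambda$. We may therefore assume $\lambda<1/2$, so that $\Delta\le\lambda/2$.

Let $c_\lambda$ denote clipping to $[-\lambda,\lambda]$, and put $\varsigma(v)=v-c_\lambda(v)$. For $h\in\mathrm{Lip}_K$ and $x'\in B(X,1)$, put $v=Yh(X^a)$ and $v'=Yh(x')$. Then $|v-v'|\le\Delta$.

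If $|v|\le\lambda/2$, then $\varsigma(v)=\varsigma(v')=0$. Otherwise $\varsigma(v)-\varsigma(v')\le\Delta\le v^2/3$. In both cases $|\varsigma(v')|\le|v|$. Hence

$$q(v)\le c_\lambda(v)+\varsigma(v')-\tfrac23v^2\le3q(c_\lambda(v)/3)+3q(\varsigma(v')/3).$$

Both $c_\lambda$ and $\varsigma$ are odd and 1-Lipschitz. Minimise over $x'$ and take expectations. ∎

**Lemma 10 (sparse repair).** *Let $a',a''\in\mathcal A_R$, let $0<\tau\le1/4$, and put $H=H_\tau(a')$. There is $a\in\mathcal A_R$, coupled with $a'$, such that*

$$\Pr(X^a\ne X^{a'})\le5H/\tau^2\qquad\text{and}\qquad H_\lambda(a)\le H_\lambda(a'')+5H\quad\text{for all }\lambda>0 .$$

*Proof.* Realise $X,Y,X^{a'},X^{a''}$ on one probability space. For a random variable $\xi\in[0,1]$ and a Borel $h$ with $|h|\le1/2$, let

$$J(\xi,h)=\mathbb E\big[(1-\xi)\,q(Yh(X^{a'}))+\xi\,\big(q(Yh(X^{a''}))+\tau^2\big)\big].$$

Both variables range over weakly compact convex subsets of $L^2$ spaces; for $h$ we use the sum of the laws of $X^{a'}$ and $X^{a''}$. The function $J$ is affine and continuous in $\xi$. It is concave and norm continuous in $h$, hence weakly upper semicontinuous. So it has a saddle point $(\xi,h)$.

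Let $E$ be an event of conditional probability $\xi$. Put $X^a=X^{a''}$ on $E$, and $X^a=X^{a'}$ otherwise. Write $v,v',v''$ for $Yh(X^a),Yh(X^{a'}),Yh(X^{a''})$. Optimality of $\xi$ gives, almost surely,

$$v\le v',\qquad q(v)\le q(v'')+\tau^2,\qquad q(v)+\tau^2\le q(v')\ \text{ on }E .\tag{14}$$

Optimality of $h$ gives $h(X^a)=\frac12\mathbb E[Y\mid X^a]$. Given $X^a$, a prediction $z$ therefore has expected gain $2h(X^a)z-z^2$. On $[-\lambda,\lambda]$ this is maximised at $z=c_\lambda(h(X^a))$. With $q_\lambda=q\circ c_\lambda$, we get

$$H_\lambda(a)=\mathbb E\,q_\lambda(v)\ge\mathbb E\,c_\lambda(v)^2 .$$

By (14), $0\le\mathbb E\,q_\tau(v)\le\mathbb E\,q_\tau(v')\le H$. In particular,

$$H_\tau(a)\le H,\qquad\Pr(|v|>\tau/2)\le4H/\tau^2 .\tag{15}$$

*Few examples are redirected.* On $E\cap\{|v|\le\tau/2\}$, (14) gives

$$q_\tau(v')-q_\tau(v)\ge\min\{\tau^2,\ q(\tau)-q(\tau/2)\}=\tau^2 .$$

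The left side is nonnegative everywhere and has mean at most $H$. So this event has probability at most $H/\tau^2$. Together with (15), this gives $\Pr(E)\le5H/\tau^2$.

*All levels are repaired.* For $\lambda\le\tau$, use (15). Since $H_\lambda$ is constant for $\lambda\ge1/2$, it remains to treat $\tau<\lambda\le1/2$.

Let $G=q_\lambda-q_\tau$. On $[-\frac12,\frac12]$ this function is nondecreasing, vanishes on $[-\tau,\tau]$, and has increments at most those of $q$. So (14) gives $G(v)\le G(v'')+\tau^2$. If $|v|\le\tau/2$, then

$$q(v'')\ge q(-\tau/2)-\tau^2\ge q(-\tau),$$

and so $G(v'')\ge0=G(v)$. With (15), we obtain $\mathbb E\,G(v)\le\mathbb E\,G(v'')+4H$.

Finally, $w=c_\lambda-c_\tau$ is odd and bounded by $\lambda$, and $G=q(w)-2\tau|w|\le q(w)$. Thus $\mathbb E\,G(v'')\le H_\lambda(a'')$, and

$$H_\lambda(a)=H_\tau(a)+\mathbb E\,G(v)\le H_\lambda(a'')+5H .\qquad∎$$

### E.3 Proof of (i)

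If $\epsilon(K)=0$ for some $K>0$, then (13) gives $H_{1/2}(a^\dagger)=0$, and $a^\dagger$ works.

Otherwise, concavity shows that $\epsilon(K)/K$ is bounded below by a positive constant near $0$. Since $0<2-2\beta<1$, the continuous function $\epsilon(K)^{2-2\beta}-K$ is positive near $0$. It is negative at $1$. Choose $K_1\in(0,1)$ with

$$K_1=\epsilon_1^{2-2\beta},\qquad\text{where }\epsilon_1=\epsilon(K_1).$$

Apply Lemma 10 with $a'=a_{K_1}$, $a''=a^\dagger$ and $\tau=\sqrt{K_1}/4$. By (13), $H\lesssim\epsilon_1/\sqrt{K_1}=\epsilon_1^\beta$. We show that the resulting $a$ satisfies $Q_K(a)\lesssim\epsilon(K)^\beta$ for all $K$.

*Case $K\ge K_1$.* Concavity gives $\epsilon(K)^{2-2\beta}\le(K/K_1)^{2-2\beta}K_1\le K$. Equivalently, $\epsilon(K)/\sqrt K\le\epsilon(K)^\beta$. By Lemma 9, Lemma 10 and (13),

$$Q_K(a)\lesssim\epsilon(K)+\epsilon(K)/\sqrt K+\epsilon_1^\beta\lesssim\epsilon(K)^\beta .$$

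*Case $K\le K_1$.* For clipped $h\in\mathrm{Lip}_K$, the function $q(yh)$ is $2K$-Lipschitz. Comparing $X^a$ with the points of $B(X,1)$ gives

$$Q_K(a)\le\epsilon(K)+2(R+1)K .$$

Comparing it with $X^{a'}$ gives

$$Q_K(a)\le\epsilon_1+4RK\Pr(X^a\ne X^{a'}).$$

The last probability is $\lesssim\epsilon_1^\beta/K_1$, so

$$Q_K(a)\lesssim\epsilon(K)+\epsilon_1^\beta K/K_1+\min\{K,\epsilon_1\}.$$

By concavity, $\epsilon(K)\ge\epsilon_1K/K_1=K\epsilon_1^{2\beta-1}$. The middle term is therefore at most $(\epsilon_1K/K_1)^\beta\le\epsilon(K)^\beta$. For the last term we use $2\beta^2=1$:

$$\min\{K,\epsilon_1\}\le K^\beta\epsilon_1^{1-\beta}=(K\epsilon_1^{2\beta-1})^\beta\le\epsilon(K)^\beta .\qquad∎$$

### E.4 Proof of (ii)

Use the comb with $\zeta=\kappa$, large $n$, and $m=\lceil n^{1/(4\beta-2)-1}\rceil$. Then $u\asymp1/n\asymp\eta^{4\beta-2}$.

Against the idle adversary, $|\mathbb E[Y\mid X]|\le2\eta$, so no classifier gains more than $\eta^2$. Against the shift adversary, no $K$-Lipschitz classifier gains more than $3\kappa Ku/2$. Hence

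$$\epsilon(K)\lesssim\min\{Ku,\eta^2\}.\tag{16}$$

Let $a\in\mathcal A_{1+\kappa}$. Choose $\zeta=L_0<\dots<L_k=T$ with $L_{i+1}\le2L_i$ and $k\lesssim\log n$. Put $f_i=S_{L_{i+1}}-S_{L_i}$. Lemma 5 gives

$$u\le-\langle S_T,\sigma^a\rangle+\sum_{i<k}\langle f_i,\sigma^a\rangle .$$

So one of the following two cases occurs.

*Case $-\langle S_T,\sigma^a\rangle\ge u/2$.* The classifier $h=-\eta S_T/(8m)$ lies in $\mathrm{Lip}_K$ for $K=\eta^2$. It gains at least $\eta^2/32-\eta^2/64$. By (16),

$$\epsilon(K)^\beta\lesssim(\eta^2u)^\beta\asymp\eta^{4\beta^2}=\eta^2\lesssim Q_K(a).$$

*Case $\langle f_i,\sigma^a\rangle\ge u/(2k)$ for some $i$.* Put $L=L_i$. The $R$-neighbourhood of the support of $f_i$ contains $\lesssim mL$ points of the comb. It contains $x_0$ or $x_M$ only if $L\gtrsim n$, in which case $uL\gtrsim1$. Thus $\mathbb E f_i(X^a)^2\le C_0uL$ for some $C_0\ge1$ depending only on $\kappa$.

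The classifier $h=f_i/(8C_0kL)$ lies in $\mathrm{Lip}_K$ for $K=L^{-2}$. It gains at least $u/(64C_0k^2L)$. By (16),

$$\epsilon(K)^\beta\lesssim(u/L^2)^{1/2}(\eta^2)^{\beta-1/2}\asymp u/L\lesssim k^2Q_K(a).$$

In both cases we have found $K$ with

$$Q_K(a)>0,\qquad\epsilon(K)^\beta\lesssim Q_K(a)\log^2n,\qquad\epsilon(K)\lesssim n^{-2}.$$

Therefore

$$\frac{\epsilon(K)^{\beta'}}{Q_K(a)}\lesssim n^{-2(\beta'-\beta)}\log^2n .$$

The right side does not depend on $a$ and tends to $0$. Together with Lemma 8, this proves (ii). ∎
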